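\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,bbm,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\textsf{E}}
\newcommand{\var}{\textsf{var}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\df}{\text{diff}}

\begin{document}

\title{A Short and Elementary Proof of the Gaussian Limit for Change-point Statistics on Directed $k$-Nearest Neighbor Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph-based change-point tests can be run on long sequences because analytic formulas replace random permutations. For directed $k$-nearest neighbor graphs, the formula of Liu and Chen rests on their theorem that two edge-count processes converge to independent Gaussian processes in finite dimensional distributions. We give a short proof of this theorem. It follows the classical proof of the central limit theorem, in which summands enter the characteristic function one at a time, and one identity accounts for the dependence between the summands. Only first and second moments are computed. The proof needs no Stein's method, martingale limit theorem, conditional limit theorem or enumeration of edge configurations. It also shows that two of the four original conditions can be dropped and the other two weakened.
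\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{ONG} sequences of high-dimensional measurements are now common in the sciences, and an early question about such a sequence is whether its distribution changes along the way. For observations $\mathbf{y}_1,\ldots,\mathbf{y}_n$, the null hypothesis says that all of them share one distribution. The alternative says that the distribution switches after an unknown time $\tau$.

Graph-based tests \cite{CZ,CC} join similar observations by edges and count, for each candidate $t$, the edges that stay on either side of $t$. Liu and Chen \cite{LC} adapted these tests to directed approximate $k$-nearest neighbor ($k$-NN) graphs, which are cheap to construct. Their analytic $p$-value relies on their main theorem \cite[Theorem 3]{LC}: under the permutation null distribution, two standardized edge-count processes have independent Gaussian limits.

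Two routes to such results have been developed. The first, taken in \cite{CZ,CC,LC}, passes to a bootstrap null distribution and obtains a normal approximation there from Stein's method. It then returns to the permutation null by conditioning on the group sizes, an event whose probability tends to zero. Reference \cite{ZC} refined this route for two-sample tests and weakened the conditions, at the price of counting configurations such as squares in the graph.

The second route uses martingales. Reference \cite{Janson} treated the number of edges among the first $t$ nodes of an undirected graph, under a condition on the maximum degree, by a limit theorem for continuous-time martingales. The work closest to ours is that of Wu, Cai, Chen and Zhou \cite{Wu}. They write the two centered counts as a linear and a quadratic form, rescale these into martingales, and obtain joint convergence, with tightness, for several weighted graphs under a spectral condition. Their result is more general than the theorem of \cite{LC}. However, a martingale central limit theorem requires a law of large numbers for the quadratic variation, which is a further nonlinear statistic of the permutation and needs its own analysis.\footnote{The proofs of \cite{LC} and \cite{Wu} are in supplements that we have not examined. Our comparison relies on the accounts in their main texts.}

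In this paper, we show that the textbook argument for independent summands is enough. We generate the permutation by sorting independent uniform variables. Up to a negligible error, the statistics become sums with one centered term for each node and each pair of nodes. We add these terms to the characteristic function one at a time, nodes first. The term of a pair is centered at \emph{both} of its nodes, so its first-order effect is a product of three small factors; see \eqref{eq:key}. This effect can be bounded in absolute value and summed, and no random variance has to be shown to concentrate.

Several ingredients are borrowed. The splitting of a permutation statistic into a linear and a degenerate part is classical \cite{BE}, and parts (b) and (c) of Theorem \ref{thm:exact} appear in \cite{Wu}. The coupling with independent sampling is due to H\'ajek \cite{Hajek} and was used for edge counts in \cite{Janson}. Treating one summand at a time is Lindeberg's method \cite{Lindeberg}, which has long been applied to dependent variables (see, e.g., \cite{Rio}). Asymptotic normality of degenerate quadratic forms is also well known \cite{deJong}. Our contribution is the short argument obtained by running Lindeberg's method over pairs with the identity \eqref{eq:key}. No result of these papers is assumed: the only limit theorems we quote are the weak law of large numbers, L\'evy's continuity theorem and Slutsky's lemma.

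\section{Edge-count Statistics}

Let $G$ be a directed graph on the nodes $1,\ldots,n$, $n\geq4$, in which every node points to $k\geq1$ distinct other nodes. Exact and approximate $k$-NN graphs are of this kind. Under the permutation null distribution, $G$ is fixed and its nodes are placed in a uniformly random order. Let $S_t$ be the set of the first $t$ nodes. Let $R_{G,1}(t)$ and $R_{G,2}(t)$ count the edges with both ends in $S_t$ and with both ends in its complement $S_t^c$, respectively. The statistics of \cite{LC} are
\begin{align*}
R_w(t)&=\frac{n-t-1}{n-2}R_{G,1}(t)+\frac{t-1}{n-2}R_{G,2}(t),\\
R_{\df}(t)&=R_{G,1}(t)-R_{G,2}(t),\\
Z_j(t)&=\frac{R_j(t)-\E(R_j(t))}{\sqrt{\var(R_j(t))}},\qquad j=w,\df.
\end{align*}

We first center the graph. Write $D_i$ for the set of nodes pointing to $i$. For $i\neq j$, let $a_{ij}\in\{0,1,2\}$ be the number of edges between $i$ and $j$ in either direction. Put
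\begin{gather*}
b_i=\frac{|D_i|-k/(n-1)}{n-2},\qquad h_{ij}=a_{ij}-b_i-b_j,\\
V=\sum_i(|D_i|-k)^2,\qquad H=\sum_{i<j}h_{ij}^2.
\end{gather*}
When $V,H>0$, give each set $I$ of one or two nodes a weight $w_I$, namely
\[
w_i=\frac{|D_i|-k}{\sqrt V},\qquad w_{ij}=\frac{h_{ij}}{\sqrt H}.
\]
Then $\sum_{|I|=p}w_I^2=1$ for $p=1,2$. For a set $S$ of nodes, let
\[
T_p(S)=\sum_{I\subseteq S,\ |I|=p}w_I .
\]

\begin{theorem}\label{thm:exact}
Suppose that $V,H>0$, and let $p\in\{1,2\}$.

(a) For every set $S$ of nodes and every real $u$,
\[
T_p(S)=\sum_{|I|=p}w_I\prod_{i\in I}\big(\ind_{\{i\in S\}}-u\big).
\]

(b) For $1\leq t\leq n-1$,
\begin{align*}
R_{\df}(t)-\E(R_{\df}(t))&=\sqrt V\,T_1(S_t),\\
R_w(t)-\E(R_w(t))&=\sqrt H\,T_2(S_t).
\end{align*}

(c) For $0\leq s\leq t\leq n$,
\[
\E\big(T_p(S_s)T_p(S_t)\big)=\frac{\binom sp\binom{n-t}p}{\binom np\binom{n-p}p}.
\]
\end{theorem}

The case $u=1$ of (a) allows a set to be exchanged for its complement. In (c), the two factors then involve disjoint positions, so overlapping pairs never have to be considered. The proof is in Supplement A.1.

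\section{Asymptotic null distribution}

The Gaussian limit comes from the following bound. In it, $I$ ranges over the subsets of $\{1,\ldots,n\}$ of size one or two, the $w_I$ may be any real numbers, and $\iota=\sqrt{-1}$. Define
\begin{equation}\label{eq:delta}
r_i=\Big(\sum_{I\ni i}w_I^2\Big)^{1/2},\quad
\delta=\sum_ir_i^3+\sum_{i<j}|w_{ij}|r_ir_j .
\end{equation}

\begin{theorem}\label{thm:clt}
Let $U_1,\ldots,U_n$ be independent. For each $I$, let $X_I$ be a real function of $(U_i)_{i\in I}$ with $|X_I|\leq|w_I|$, whose integral over any one of these variables is zero. Then $W=\sum_IX_I$ satisfies
\[
\big|\E(e^{\iota W})-e^{-\E(W^2)/2}\big|\leq\delta .
\]
\end{theorem}

The first sum in $\delta$ is the familiar Lyapunov term, and the second is the cost of the first-order dependence. The proof is in Supplement A.2.

We now consider a sequence of graphs with $n\to\infty$, where $k$ may depend on $n$. For an edge $e$, let $A_e$ be the set of edges that share a node with $e$, including $e$ itself, and let $B_e=\bigcup_{e'\in A_e}A_{e'}$. We write $\asymp$ for ``has the same order as'', which is the meaning given to $O(\cdot)$ in \cite{LC}. The hypotheses of \cite[Theorem 3]{LC} are that $k\asymp n^\beta$ and
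\begin{gather}
\beta<0.25,\qquad \sum_{e\in G}|A_e|^2=o(n^{\beta+1.5}),\label{eq:LC1}\\
\sum_{e\in G}|A_e||B_e|=o(n^{1.5(\beta+1)}),\label{eq:LC2}\\
\sum_i|D_i|^2-k^2n\asymp\sum_i|D_i|^2.\label{eq:LC3}
\end{gather}
Let $\Delta=\max_i|D_i|$, and let $[x]$ be the integer part of $x$.

\begin{theorem}\label{thm:main}
Suppose that $V>0$ for large $n$ and that
\begin{equation}\label{eq:cond}
\Delta^2=o(nk),\qquad \max_i(|D_i|-k)^2=o(V).
\end{equation}
This is the case, in particular, under the hypotheses of \cite[Theorem 3]{LC}. Then $\{Z_w([nu]):0<u<1\}$ and $\{Z_{\df}([nu]):0<u<1\}$ converge jointly, in finite dimensional distributions, to two independent centered Gaussian processes. Their covariance functions are, for $u\leq v$,
\[
\rho_w(u,v)=\frac{u(1-v)}{v(1-u)},\qquad
\rho_{\df}(u,v)=\sqrt{\rho_w(u,v)}.
\]
\end{theorem}

The proof is in Supplement A.3, and its idea is as follows. By Theorem \ref{thm:exact}(c), the statistics hardly change when $[nu]$ is replaced by an independent binomial time with mean $nu$. At that time, the nodes have been selected independently of one another. Theorem \ref{thm:exact}(a) centers their indicators without any error, and Theorem \ref{thm:clt} applies.

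\begin{remark}
Neither condition in \eqref{eq:LC1} is used. Condition \eqref{eq:LC2} serves only to bound the largest in-degree.
\end{remark}

\begin{remark}\label{rem:spec}
The same proof reaches the spectral condition of \cite{Wu} whenever $\Delta=o(n)$. Let $\Omega$ be the symmetric matrix with entries $w_{ij}$ and zero diagonal, and let $\|\cdot\|$ be the spectral norm. In \eqref{eq:cond}, the condition $\Delta^2=o(nk)$ may be replaced by $\Delta=o(n)$ and $\|\Omega\|\to0$. This extension is proved in Supplement B and is not needed for Theorem \ref{thm:main}.
\end{remark}

\section{Conclusion}

The limit theorem behind the test of Liu and Chen follows from one covariance formula and a second-order Taylor expansion of the characteristic function. The graph enters only through two conditions on its in-degrees. The two limits are independent because node terms and pair terms are orthogonal. Like the original theorem, our result concerns finite dimensional distributions; tightness is studied in \cite{CCtight,Wu}.

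\section*{Supplement A: Proofs of the Theorems}

\subsection*{A.1 Proof of Theorem \ref{thm:exact}}

(a) The in-degrees add up to $nk$, so $\sum_iw_i=0$ and $\sum_ib_i=nk/(n-1)$. Hence, for every $i$,
\[
\sum_{j\neq i}h_{ij}=k+|D_i|-(n-2)b_i-\frac{nk}{n-1}=0 .
\]
Expand the products in (a). The terms containing $u$ are $-u\sum_iw_i$ for $p=1$, and
\[
-u\sum_{i\in S}\sum_{j\neq i}w_{ij}+u^2\sum_{i<j}w_{ij}
\]
for $p=2$. They all vanish, which proves (a). Taking $u=1$ gives
\begin{equation}\label{eq:comp}
T_p(S)=(-1)^pT_p(S^c).
\end{equation}

(b) The sum $\sum_{i\in S_t}(k+|D_i|)$ counts each edge once for each of its ends in $S_t$. Subtracting the total number $nk$ of edges leaves $R_{G,1}(t)-R_{G,2}(t)$, so
\[
R_{\df}(t)=\sqrt V\,T_1(S_t)+(2t-n)k .
\]
Since $a_{ij}=h_{ij}+b_i+b_j$, the number of edges inside a set $S$ is $\sqrt H\,T_2(S)+(|S|-1)\sum_{i\in S}b_i$. Applying this to $S_t$ and $S_t^c$, and using \eqref{eq:comp}, we get
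\[
R_w(t)=\sqrt H\,T_2(S_t)+\frac{(t-1)(n-t-1)}{n-2}\sum_ib_i .
\]
Finally, $\E(T_p(S_t))=0$, because all sets of size $p$ are equally likely to lie in $S_t$ and their weights add up to zero.

(c) By \eqref{eq:comp}, $T_p(S_s)T_p(S_t)=(-1)^pT_p(S_s)T_p(S_t^c)$. This is a sum of $\binom sp\binom{n-t}p$ terms $(-1)^pw_Iw_J$, in each of which $I$ and $J$ are the nodes occupying two fixed disjoint sets of $p$ positions. By symmetry, the terms have a common expectation $\kappa_p$ that does not depend on $s$ or $t$. To find it, take $s=t=p$. Since $S_p$ is a uniformly chosen set of size $p$,
\[
\binom{n-p}p\kappa_p=\E\big(w_{S_p}^2\big)=\binom np^{-1}.
\]
This proves (c). \hfill$\blacksquare$

\subsection*{A.2 Proof of Theorem \ref{thm:clt}}

Let $Y$ be a bounded function of $U_1,\ldots,U_n$. Integrating first over $U_i$ shows that
\begin{equation}\label{eq:zero}
\E(X_IY)=0\ \text{ if $Y$ is free of $U_i$ for some $i\in I$.}
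\end{equation}
In particular, the $X_I$ are orthogonal.

List the sets $I$ with all singletons before all pairs. Fix $I$, write $X=X_I$ and $\sigma^2=\E(X^2)$, and let $F$ be the sum of the terms listed before $X$. We claim that
\begin{equation}\label{eq:step}
\big|\E(e^{\iota(F+X)})-e^{-\sigma^2/2}\,\E(e^{\iota F})\big|\leq\delta_I,
\end{equation}
where $\delta_{\{i\}}=w_i^2r_i$ and $\delta_{\{i,j\}}=w_{ij}^2(r_i+r_j)+|w_{ij}|r_ir_j$. The factors $e^{-\sigma^2/2}$ are at most one, the variances add up to $\E(W^2)$, and $\sum_I\delta_I=\delta$. Hence applying \eqref{eq:step} along the list proves the theorem.

We have $|e^{\iota X}-1-\iota X+X^2/2|\leq|X|^3/6$ and
\[
|e^{-\sigma^2/2}-1+\sigma^2/2|\leq\min(\sigma^2/2,\sigma^4/8)\leq\sigma^3/4 .
\]
As $|X|$ and $\sigma$ are at most $|w_I|$, the left side of \eqref{eq:step} is at most
\begin{equation}\label{eq:three}
\big|\E(Xe^{\iota F})\big|
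+\tfrac12\big|\E\big((X^2-\sigma^2)e^{\iota F}\big)\big|
+\tfrac12|w_I|^3 .
\end{equation}
If $I=\{i\}$, then $F$ consists of other singleton terms and is independent of $X$. Both expectations vanish, and \eqref{eq:step} follows from $|w_i|\leq r_i$.

Let $I=\{i,j\}$. No earlier set contains both $i$ and $j$. Thus $F=F_0+P+Q$, where $P$ collects the earlier terms whose sets contain $i$, $Q$ those whose sets contain $j$, and $F_0$ the rest. Orthogonality gives $\E(P^2)\leq r_i^2$ and $\E(Q^2)\leq r_j^2$. Now $F_0+P$ is free of $U_j$, $F_0+Q$ is free of $U_i$, and $F_0$ is free of both. Therefore, by \eqref{eq:zero},
\begin{equation}\label{eq:key}
\E(Xe^{\iota F})=\E\big(Xe^{\iota F_0}(e^{\iota P}-1)(e^{\iota Q}-1)\big).
\end{equation}
The modulus of this is at most $|w_{ij}|\,\E|PQ|\leq|w_{ij}|r_ir_j$. Next, $F_0$ is independent of $X$, and $|X^2-\sigma^2|\leq w_{ij}^2$, so
\begin{align*}
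\big|\E\big((X^2-\sigma^2)e^{\iota F}\big)\big|
&=\big|\E\big((X^2-\sigma^2)(e^{\iota F}-e^{\iota F_0})\big)\big|\\
&\leq w_{ij}^2\,\E|P+Q|\leq w_{ij}^2(r_i+r_j).
\end{align*}
Inserting these bounds and $|w_{ij}|\leq r_i$ into \eqref{eq:three} gives \eqref{eq:step}. \hfill$\blacksquare$

\subsection*{A.3 Proof of Theorem \ref{thm:main}}

The average in-degree is $k$, so $k\leq\Delta$ and $V=\sum_i|D_i|^2-k^2n$.

\emph{Step 1: The hypotheses of \cite{LC} imply \eqref{eq:cond}.} Each of the $\Delta$ edges $e$ entering a node of largest in-degree has $|B_e|\geq|A_e|\geq\Delta$. By \eqref{eq:LC2} and $k\asymp n^\beta$, it follows that $\Delta^3=o((nk)^{1.5})$, that is, $\Delta^2=o(nk)$. By \eqref{eq:LC3}, $V\asymp\sum_i|D_i|^2\geq nk$. Hence $V>0$ for large $n$, and $\max_i(|D_i|-k)^2\leq\Delta^2=o(V)$.

\emph{Step 2: Under \eqref{eq:cond}, $\delta\to0$.} Since $k<n$, we have $\Delta=o(n)$, so $|b_i|\leq\Delta/(n-2)\leq1/4$ for large $n$. At least $nk/2$ pairs have $a_{ij}\geq1$, and thus $h_{ij}\geq1/2$. Consequently,
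\begin{equation}\label{eq:H}
H\geq nk/8 .
\end{equation}
Also, $\sum_{j\neq i}|h_{ij}|\leq2\Delta+2(n-1)\Delta/(n-2)\leq5\Delta$. Therefore
\[
\varepsilon:=\max_i\sum_{I\ni i}|w_I|
\leq\max_i|w_i|+\frac{5\Delta}{\sqrt{nk/8}}\to0 .
\]
In \eqref{eq:delta}, use $r_i\leq\varepsilon$, $r_ir_j\leq(r_i^2+r_j^2)/2$ and $\sum_ir_i^2=3$. This gives $\delta\leq3\varepsilon+3\varepsilon/2\to0$.

\emph{Step 3: Passing to independent indicators.} Let $\Gamma(u,v)=\min(u,v)-uv$. By Theorem \ref{thm:exact}(c), uniformly in $0\leq s,t\leq n$,
\begin{equation}\label{eq:cov}
\E\big(T_p(S_s)T_p(S_t)\big)=\Gamma(s/n,t/n)^p+o(1).
\end{equation}
Generate the random order by sorting independent uniform variables $U_1,\ldots,U_n$ on $(0,1)$. For $u\in(0,1)$, let $N$ be the number of $i$ with $U_i\leq u$. Then $S_N=\{i:U_i\leq u\}$, and Theorem \ref{thm:exact}(a) gives
\[
Y_p(u):=T_p(S_N)=\sum_{|I|=p}w_I\prod_{i\in I}\big(\ind_{\{U_i\leq u\}}-u\big).
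\]
Being a symmetric function of the $U_i$, the count $N$ is independent of the order. So \eqref{eq:cov} yields, with $x=N/n$ and $y=[nu]/n$,
\begin{multline}\label{eq:couple}
\E\big((Y_p(u)-T_p(S_{[nu]}))^2\big)\\
=\E\big(\Gamma(x,x)^p-2\Gamma(x,y)^p+\Gamma(y,y)^p\big)+o(1).
\end{multline}
This tends to zero, because $x\to u$ in probability, $y\to u$, and $\Gamma$ is bounded and continuous.

\emph{Step 4: The limit.} Fix $u_1,\ldots,u_m\in(0,1)$ and real numbers $\lambda_{p,l}$, and put $\Lambda=\sum_{p,l}|\lambda_{p,l}|$. Then $W=\sum_{p,l}\lambda_{p,l}Y_p(u_l)$ is the sum of the terms
\[
X_I=w_I\sum_{l=1}^m\lambda_{|I|,l}\prod_{i\in I}\big(\ind_{\{U_i\leq u_l\}}-u_l\big).
\]
Each $X_I$ integrates to zero in each of its variables, and $|X_I|\leq\Lambda|w_I|$. The indicators $\ind_{\{U_i\leq u\}}$ and $\ind_{\{U_i\leq v\}}$ have covariance $\Gamma(u,v)$, so orthogonality gives
\[
\E(W^2)=\sum_{p=1}^2\sum_{l,l'}\lambda_{p,l}\lambda_{p,l'}\Gamma(u_l,u_{l'})^p .
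\]
This does not depend on $n$ and has no term mixing $p=1$ with $p=2$. Theorem \ref{thm:clt}, applied with the weights $\Lambda w_I$, shows that
\[
\big|\E(e^{\iota W})-e^{-\E(W^2)/2}\big|\leq\Lambda^3\delta\to0 .
\]
By L\'evy's continuity theorem, $Y_1$ and $Y_2$ converge jointly, in finite dimensional distributions, to independent centered Gaussian processes with covariances $\Gamma$ and $\Gamma^2$. Since \eqref{eq:couple} tends to zero, so do $T_1(S_{[nu]})$ and $T_2(S_{[nu]})$ converge to these processes.

By Theorem \ref{thm:exact}(b), $Z_{\df}([nu])$ and $Z_w([nu])$ equal $T_p(S_{[nu]})$ divided by its standard deviation, for $p=1$ and $p=2$, respectively. By \eqref{eq:cov}, that standard deviation tends to $\Gamma(u,u)^{p/2}>0$. Slutsky's lemma now gives the asserted convergence, with covariances
\[
\frac{\Gamma(u,v)^p}{\big(\Gamma(u,u)\Gamma(v,v)\big)^{p/2}}
=\left(\frac{u(1-v)}{v(1-u)}\right)^{p/2}
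\]
for $u\leq v$. \hfill$\blacksquare$

\section*{Supplement B: Proof of Remark \ref{rem:spec}}

The bound \eqref{eq:H} used only $\Delta=o(n)$, so it is enough to show again that $\delta\to0$. Let $\Omega^+$ be the matrix with entries $|w_{ij}|$ and zero diagonal. Its rows have Euclidean length at most $\|\Omega^+\|$, so $r_i\leq|w_i|+\|\Omega^+\|$. Since $\sum_ir_i^2=3$,
\[
\delta\leq3\big(\max_i|w_i|+\|\Omega^+\|\big)+\tfrac32\|\Omega^+\| .
\]
Because $a_{ij}\geq0$, we have $0\leq|h_{ij}|-h_{ij}\leq2(|b_i|+|b_j|)$. Expanding the squares shows that $(n-2)^2\sum_ib_i^2\leq\sum_i|D_i|^2\leq nk\Delta$. Bounding the spectral norm by the Frobenius norm and using \eqref{eq:H}, we obtain
\[
\|\Omega^+-\Omega\|^2\leq\frac{16n\sum_ib_i^2}{H}\leq\frac{128\,n\Delta}{(n-2)^2}\to0 .
\]
Thus $\|\Omega\|\to0$ implies $\|\Omega^+\|\to0$. The second condition in \eqref{eq:cond} says that $\max_i|w_i|\to0$, so $\delta\to0$. \hfill$\blacksquare$

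\end{document}
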